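\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Lower Bounds on the Number of Up-Steps for Sampling from Matroids and Log-Concave Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anari, Liu, Oveis Gharan, Vinzant, and Vuong showed that the down-up walk samples a distribution on $k$-sets with a log-concave generating polynomial, to error $\epsilon$, in $O(k\log(k/\epsilon))$ steps from any start. The accompanying coupon collector bound concerns only that one walk. We prove that on large ground sets no algorithm built from the same up-steps is asymptotically faster. For large $k$ and $n\geq(k/\epsilon)^8$, every adaptive algorithm needs $\Omega(k\log(k/\epsilon))$ up-steps in the worst case, already for the uniform distribution on bases of a rank $k$ matroid on $n$ elements. Polynomially many free independence queries do not help if $n$ is a larger polynomial.

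For general log-concave polynomials we prove a lower bound that survives polynomially many exact counting queries, again on polynomially large ground sets. For fixed $0<\alpha<1$, the best approximation factor for the mode achievable with $\alpha k\log k$ up-steps is $\exp(k^{2-\alpha\pm o(1)})$. For this task, one sweep followed by the down-up walk is optimal even in the leading constant.
\end{abstract}

\section{Introduction}

A density $\mu:\binom{[n]}{k}\to\R_{\geq0}$ defines a distribution on $k$-sets, with probabilities proportional to $\mu$. We call $\mu$ log-concave if the polynomial
\[ g_\mu(z_1,\dots,z_n)=\sum_{S}\mu(S)\prod_{e\in S}z_e \]
has a concave logarithm on the positive orthant. The main examples are indicators of the bases of a matroid \cite{AOV18} and strongly Rayleigh distributions \cite{BBL09}.

The standard sampler for these distributions is the down-up walk. It repeatedly discards a uniformly random element of the current set and then calls the following primitive.
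\begin{quote}
\textbf{Up query.} Given $T\in\binom{[n]}{k-1}$, return $e\notin T$ with probability proportional to $\mu(T+e)$, using fresh randomness. Return $\bot$ if all these weights vanish.
\end{quote}
On very large or continuous ground sets, implementing this primitive is a problem of its own \cite{OR18}, so the number of calls is a natural measure of cost.

Polynomial mixing of the walk was proved by Anari, Liu, Oveis Gharan, and Vinzant \cite{ALOV19}. Cryan, Guo, and Mousa \cite{CGM19} then showed that each step contracts relative entropy by a factor $1-1/k$. Anari, Liu, Oveis Gharan, Vinzant, and Vuong \cite{ALOVV21} removed the remaining dependence on $n$ and on the start: $O(k\log(k/\epsilon))$ steps always give total variation error at most $\epsilon$. They also observed that the walk needs order $k\log k$ steps just to discard every initial element.

That observation leaves open whether the logarithm belongs to the problem or to the walk. An algorithm can choose what to discard. For a partition matroid whose bases pick one element per part, replacing each initial element once gives an exact sample in $k$ queries. An algorithm can also store all earlier answers, recombine them, and correct its output at the end. Lower bounds for particular dynamics, such as that of Hayes and Sinclair \cite{HS07}, do not address such strategies. Logarithmic lower bounds against all algorithms are known for continuous log-concave densities with gradient queries \cite{CDLLN23,OAI26}. For up queries, we know of no earlier bound beyond the evident $\Omega(k)$.

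We show that the logarithm belongs to the problem. Throughout, an \emph{algorithm} receives $n$, $k$, and a set $S_0$ with $\mu(S_0)>0$, makes adaptive queries, and outputs a $k$-set. It may use unlimited randomness and computation. Its query budgets must hold on every execution. Logarithms are natural.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $k_0$ with the following property. Let $k\geq k_0$, $0<\epsilon\leq1/2$, $Q\geq0$, and $n\geq(Q+1)(k/\epsilon)^8$. Suppose an algorithm makes at most
\[ c\,k\log(k/\epsilon) \]
up queries and at most $Q$ independence queries. Then for some rank $k$ matroid on $[n]$ and some starting basis, its output is at total variation distance more than $\epsilon$ from a uniform basis. If $\epsilon\geq1/k$, the distance is $1-O(k^{-1/6})$.
\end{theorem}

So the bound of \cite{ALOVV21} is optimal in both $k$ and $\epsilon$ among all bounds on up queries that hold for every $n$. The hard matroids are truncated partition matroids with loops, and their basis distributions are strongly Rayleigh.

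The theorem has a dual form. Removing a uniformly random element from the circuit in $B+e$, for a basis $B$, is an up query to the dual matroid. This is the operation behind the spanning tree sampler of \cite{ALOVV21}. For general matroids of large corank $r$ on sufficiently large ground sets, sampling a basis therefore takes $\Theta(r\log(r/\epsilon))$ such operations.

An implementation of the up query may also reveal its normalizing constant, and this would make the matroids above easy. Our second result allows this and more. A \emph{counting query} takes any $T\subseteq[n]$ and returns $\sum_{S\supseteq T}\mu(S)$ exactly. For $0<\rho\leq1$, a \emph{$\rho$-block query} takes $T$ with $\rho(k-1)\leq|T|\leq k-1$ and returns $S\supseteq T$ with probability proportional to $\mu(S)$, or $\bot$ if there is none. Its cost is $k-|T|$. A $1$-block query is an up query.

\begin{theorem}\label{thm:count}
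Fix $\alpha,\xi>0$ with $\alpha+\xi<1$, and fix $0<\rho\leq1$. Let $k$ be sufficiently large, $Q\geq0$, and $n\geq(Q+1)k^4$. Suppose an algorithm makes $\rho$-block queries of total cost at most $\alpha\rho k\log k$, and at most $Q$ counting queries. Then for some log-concave $\mu$ on $\binom{[n]}{k}$ and some start, with probability at least $1-1/k$ its output $S$ satisfies
\[ \mu(S)\leq\exp\bigl(-k^{2-\alpha-\xi}\bigr)\max\mu. \]
On this instance its total variation error is $1-o(1)$.
\end{theorem}

For $\rho=1$ and polynomial $n$, the exponent $2-\alpha$ is exact. Replacing each initial element once and then running the down-up walk attains it (Proposition~\ref{prop:upper}).

These results count up-steps, and they do not show that the running times in \cite{ALOVV21} are optimal. With value queries alone the walk costs $O(nk\log k)$ for constant error. A matroid with just two bases, $S_0$ and a hidden $S_0-i+j$, forces $\Omega(k(n-k))$ value queries at error $1/4$. We leave the gap between these bounds open. We also make no claim for graphic matroids or determinantal distributions.

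\subsection{Techniques}

The matroids in Theorem~\ref{thm:main} have many free elements and $N$ parallel classes of unknown sizes. In suitable units class $i$ has size $\lambda_i$, and a uniform basis meets it with probability about $\lambda_i/(1+\lambda_i)$. However an up query is chosen, it lands in class $i$ with probability $O(1/k)$. We show that $O(mk)$ queries reveal no more than independent Poisson processes of rates $\lambda_i$, observed for time $m$.

A single class is easy to handle. Wait for an exponential time of mean one, and include the class if its process has produced a point. But queries cannot be aimed at the classes that are still waiting, and the longest of $N$ waits is about $\log N$. To rule out all other methods, we construct two priors on $\lambda_i$ whose Poisson mixtures are much closer than their means of $\lambda_i/(1+\lambda_i)$. This forces a bias of $e^{-O(m)}$ in each class, and the biases add up.

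The priors come from moment matching, a standard method for lower bounds in statistical estimation \cite{LNS99,VV11,WY16}. A sampler does not have to estimate anything, so we use them differently: we bound the correlation between the output and the hidden choice of prior. The one-class problem is a Poisson version of the Bernoulli factory problem \cite{KO94}, where Nacu and Peres \cite{NP05} related running time tails to analyticity.

For Theorem~\ref{thm:count}, we arrange the elements in $\Theta(\log k)$ levels. A level is almost never returned until a constant fraction of the preceding level has been collected. This follows the zero-chain pattern from optimization \cite{Nes04,CDHS20}, which has also been used for continuous sampling \cite{Dog26}. The work lies in realizing such a chain with a log-concave polynomial while losing nothing in the exponent.

\subsection{Structure of the Paper}

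Section~\ref{sec:prelim} collects known facts and a padding lemma. Section~\ref{sec:matroids} proves Theorem~\ref{thm:main}, using a prior that is constructed in Section~\ref{sec:prior}. Section~\ref{sec:count} proves Theorem~\ref{thm:count} and does not depend on Sections~\ref{sec:matroids} and~\ref{sec:prior}.

\section{Preliminaries}\label{sec:prelim}

We identify a matroid with the indicator function of its bases. An independence query asks whether a given set is contained in a basis.

\subsection{Log-Concave Polynomials}

A density is strongly Rayleigh if its generating polynomial has no zero with all coordinates in the open upper half-plane. The elementary symmetric polynomial $e_k$ has this property \cite{BBL09}. We use the following sufficient condition for log-concavity.

\begin{theorem}[\cite{ALOV18,BH20}]\label{thm:hessian}
Let $\mu:\binom{V}{k}\to\R_{>0}$ with $k\geq2$. For $R\in\binom{V}{k-2}$, let $H^R$ be the matrix indexed by $V\setminus R$ with zero diagonal and off-diagonal entries $\mu(R+e+f)$. If every $H^R$ has at most one positive eigenvalue, then $\mu$ is log-concave.
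\end{theorem}

\subsection{Down-Up Random Walk}

Let $\mu$ be a log-concave probability distribution and $P$ its down-up walk. Two known facts give the upper bound that matches Theorem~\ref{thm:count}. First, $\KL(\nu P\,\|\,\mu)\leq(1-1/k)\KL(\nu\,\|\,\mu)$ for every $\nu$ \cite{CGM19}. Second, conditioned on all initial elements having been replaced by time $t$, the law of the walk at time $t$ is pointwise at most $2^{O(k^2)}\mu$ \cite{ALOVV21}.

\begin{proposition}\label{prop:upper}
For log-concave $\mu$ and $q\geq k$, one can use $q$ up queries to output $S$ with
\[ \E\log\frac{\max\mu}{\mu(S)}\leq O(k^2e^{-q/k})+k\log n. \]
\end{proposition}
\begin{proof}
Replace each initial element once, in uniformly random order. By the second fact with $t=k$, the resulting law has divergence $O(k^2)$ from $\mu$. After $q-k$ steps of $P$, the law $\nu$ has divergence $O(k^2e^{-q/k})$. Finally, $\E_\nu\log(1/\mu(S))$ is this divergence plus the entropy of $\nu$, which is at most $k\log n$.
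\end{proof}

\subsection{Padding}

Let $\mu_0$ be a density on $\binom{V}{k}$ with a designated start, and let $n\geq|V|$. Its \emph{padding} is the instance on $[n]$ obtained by relabeling through a uniformly random injection $\pi:V\to[n]$. Sets not contained in $\pi(V)$ get weight zero. This preserves log-concavity, and for a matroid it adds loops.

A label is \emph{seen} if it belongs to the starting set or has been returned by an up or block query. An algorithm is \emph{cautious} if its queries and output contain only seen labels. For an output $S$, let $\widehat S=S$ if $S\subseteq\pi(V)$, and let $\widehat S$ be the starting set otherwise. The map $S\mapsto\widehat S$ fixes the support of the target. It therefore cannot increase the total variation error or decrease the weight of the output.

\begin{lemma}\label{lem:pad}
For every algorithm with at most $t$ queries in total, there is a cautious algorithm with the same budgets and the following property. On the padding of any $\mu_0$, the two can be coupled so that the cautious output equals $\widehat S$ except with probability $(t+1)|V|/n$, where $S$ is the original output.
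\end{lemma}
\begin{proof}
Run the original algorithm, enforcing its budgets. If a query contains an unseen label, do not call the oracle, and answer $\bot$, ``dependent'', or $0$ as appropriate. If the output contains an unseen label, output the starting set. In either case, mark one unseen label of the set.

Condition on the history of this run and on which elements of $V$ the seen labels represent. The remaining elements are then uniformly placed among the unseen labels. So a label lies in $\pi(V)$ with conditional probability at most $|V|/n$ at the moment it is marked. There are at most $t+1$ marks. If none lies in $\pi(V)$, every invented answer was correct and the output is $\widehat S$.
\end{proof}

\section{Lower Bound for Matroids}\label{sec:matroids}

Fix integers $u\geq1$ and $1\leq N\leq k$, and let $\lambda\in[1,2]^N$ have $u\lambda$ integral. Let $V$ be the disjoint union of sets $B,Z_1,\dots,Z_N$ with
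\[ |B|=ku+k-1,\qquad |Z_i|=u\lambda_i. \]
Then $|V|\leq4ku$. The bases of $\mathcal M_\lambda$ are the $k$-subsets of $V$ with at most one element in each $Z_i$. This is the rank $k$ truncation of a partition matroid. Its generating polynomial is $e_k$ evaluated at the variables of $B$ and the $N$ sums $\sum_{e\in Z_i}z_e$, so it is strongly Rayleigh. The start is a $k$-subset of $B$.

The \emph{trace} of $S\subseteq V$ is $\{i:S\cap Z_i\neq\emptyset\}$. Let $\nu_\lambda$ be the law of the subset of $[N]$ that contains each $i$ independently with probability $\lambda_i/(1+\lambda_i)$. The first two lemmas describe the trace of a true sample and the trace of an algorithm's output.

\begin{lemma}\label{lem:trace}
The trace of a uniform basis of $\mathcal M_\lambda$ is within total variation distance $N(N-1)/k$ of $\nu_\lambda$.
\end{lemma}

\begin{lemma}\label{lem:poisson}
Let $m\geq1$ and $n\geq4ku$. Consider an algorithm with $q\leq km/4$ up queries and $Q$ independence queries. There is a randomized map $K$ from $\mathbb Z_{\geq0}^N$ to subsets of $[N]$, not depending on $\lambda$, with the following property. For every $\lambda$, the trace of $\widehat S$ on the padding of $\mathcal M_\lambda$ is within total variation distance
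\[ \delta=\frac{4ku(q+Q+1)}{n}+\frac{q(k+q)}{u}+e^{-km/4} \]
of $K(Y)$, where the $Y_i\sim\mathrm{Poisson}(m\lambda_i)$ are independent.
\end{lemma}

The third lemma, proved in Section~\ref{sec:prior}, gives a sign that correlates with the target probability more strongly than with any $[0,1]$-valued function of the Poisson count.

\begin{lemma}\label{lem:prior}
For every integer $m\geq1$ there are a random variable $\Lambda\in[1,2]$ with $40m\Lambda$ integral, a sign $\sigma\in\{\pm1\}$ determined by $\Lambda$, and a number $\eta\geq e^{-120m}$, such that
\[ \E\Bigl[\sigma\frac{\Lambda}{1+\Lambda}\Bigr]=-\eta
\qquad\text{and}\qquad
\E\bigl|\E[\sigma\mid Y]\bigr|\leq\frac\eta4, \]
where $Y\sim\mathrm{Poisson}(m\Lambda)$ given $\Lambda$.
\end{lemma}

We first derive the theorem from these statements.

\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Lemmas~\ref{lem:trace}--\ref{lem:prior}]
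Put $X=k/\epsilon$ and $m=\lfloor(\log X)/3000\rfloor$. For large $k$ we have $m\geq(\log X)/6000$. With $c=1/24000$, the number of up queries is then $q\leq km/4\leq X\log X$.

Let $u$ be the least multiple of $40m$ that is at least $X^4$, so that $4ku\leq8X^5$. For large $k$, each of the three terms of $\delta$ is at most $1/X$. Thus
\[ \delta\leq3/X,\qquad \eta\geq X^{-1/25}. \]
Let $\Delta$ be the largest total variation error of the algorithm over all labelings of all the $\mathcal M_\lambda$. Averaging over labelings and taking traces cannot increase the error. So for every $\lambda$, the law of $K(Y)$ is within
\begin{equation}\label{eq:close}
\Delta+\delta+N(N-1)/k
\end{equation}
of $\nu_\lambda$. Now draw the pairs $(\lambda_i,\sigma_i)$ independently as in Lemma~\ref{lem:prior}, and write $\bar\sigma_i=\E[\sigma_i\mid Y_i]$.

\emph{Case $\epsilon<1/k$.} Take $N=1$, and let $I$ indicate the event $1\in K(Y)$. Given $Y$, the variable $I$ is independent of $\sigma_1$. Hence
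\[ |\E[\sigma_1I]|=|\E[\bar\sigma_1I]|\leq\eta/4. \]
On the other hand, \eqref{eq:close} gives $|\E[\sigma_1I]+\eta|\leq\Delta+\delta$. In this case $\epsilon<X^{-1/2}$, so for large $k$
\[ \Delta\geq\tfrac34X^{-1/25}-3/X>\epsilon. \]

\emph{Case $\epsilon\geq1/k$.} Take $N=\lfloor k^{1/3}\rfloor$. Since $X\leq k^2$, we have $N\eta^2\geq k^{1/6}/2$. For $A\subseteq[N]$ let $W(A)=\sum_{i\in A}\sigma_i$, and consider the test
\[ W(A)\leq-\tfrac34N\eta. \]
For each fixed $\lambda$, this is an event about $A$.

If $A\sim\nu_\lambda$, then $W(A)$ is a sum of $N$ independent variables in $[-1,1]$, each with mean $-\eta$. By Chebyshev's inequality the test passes with probability at least $1-16/(N\eta^2)$.

If instead $A=K(Y)$, use
\[ W(A)\geq\sum_{i\in A}(\sigma_i-\bar\sigma_i)-\sum_{i=1}^N|\bar\sigma_i|. \]
Given $Y$ and $A$, the $\sigma_i$ are independent with means $\bar\sigma_i$. So the first sum has second moment at most $N$, and it is at most $-N\eta/4$ with probability at most $16/(N\eta^2)$. The second sum has independent terms in $[0,1]$ and mean at most $N\eta/4$. It reaches $N\eta/2$ with probability at most $16/(N\eta^2)$. Thus the test passes with probability at most $32/(N\eta^2)$.

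Averaging \eqref{eq:close} over $\lambda$ now gives
\[ \Delta\geq1-\frac{48}{N\eta^2}-\delta-\frac{N^2}{k}=1-O(k^{-1/6}). \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
We have $\binom{|B|}{k-j-1}\big/\binom{|B|}{k-j}=(k-j)/(ku+j)$. So the number of bases with trace $A$ is
\[ \binom{|B|}{k-|A|}\prod_{i\in A}u\lambda_i
=\binom{|B|}{k}\prod_{i\in A}\lambda_i\prod_{j=0}^{|A|-1}\frac{k-j}{k+j/u}. \]
The $j$-th factor of the last product lies in $[1-2j/k,1]$, so that product lies in $[1-N(N-1)/k,1]$. Since $\nu_\lambda(A)\propto\prod_{i\in A}\lambda_i$, each trace $A$ has probability at least $(1-N(N-1)/k)\,\nu_\lambda(A)$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poisson}]
By Lemma~\ref{lem:pad}, we may make the algorithm cautious at the price of the first term of $\delta$. The \emph{type} of an element is the part among $B,Z_1,\dots,Z_N$ that contains it. We simulate the run while recording the types of seen labels. These types determine the answers to independence queries, which up queries return $\bot$, and the trace of the output.

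Consider an up query on an independent set $T$. The type of the answer is drawn with weight $\lambda_i$ for each $Z_i$ disjoint from $T$, and with weight
\[ r_T=\frac{|B\setminus T|}{u}\geq k \]
for $B$. The number $r_T$ can be computed without knowing $\lambda$. Given its type, the answer is uniform over at least $u$ elements, so it has already been seen with probability at most $(k+q)/u$. If it is new, its label is uniform among the unseen labels. At the price of the second term of $\delta$, we may therefore give every answer a uniformly random unseen label. It remains to generate the types.

Take independent Poisson processes on $[0,\infty)$ with rates $\lambda_1,\dots,\lambda_N$, and independent exponential variables $G_1,\dots,G_q$ of mean one. Keep a current time $s$, initially zero. To answer the $j$-th up query on an independent set $T$, inspect the interval $(s,s+G_j/r_T]$.
\begin{itemize}
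\item If some process $i$ with $Z_i\cap T=\emptyset$ has a point there, take the earliest such point, return its type $Z_i$, and move $s$ to that point.
\item Otherwise return type $B$, and move $s$ to the end of the interval.
\end{itemize}
By the strong Markov property, this is a race between independent exponential clocks with the required weights. So the types have the correct conditional law.

All inspected intervals lie in $[0,\sum_jG_j/k]$. Since $\E e^{G_j/2}=2$,
\[ \Pr\Bigl[\sum_jG_j>km\Bigr]\leq2^qe^{-km/2}\leq e^{-km/4}. \]
Given the numbers $Y_i$ of points in $[0,m]$, the points are independent and uniform in that interval, whatever $\lambda$ is. Define $K(Y)$ by drawing these points, running the simulation, and returning the trace of the output. If an inspected interval leaves $[0,m]$, return $\emptyset$.
\end{proof}

\section{Moment Matching}\label{sec:prior}

The prior consists of the coefficients of a high-order finite difference. It works because the derivatives of $1/(1+x)$ grow factorially with their order, while those of the Poisson law grow only exponentially.

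\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $D=40m$ and $J\sim\mathrm{Binomial}(D,1/2)$. Set $\Lambda=1+J/D$ and $\sigma=(-1)^J$. Let $U$ be $1$ plus the average of $D$ independent uniform variables on $[0,1]$, so that $U\in[1,2]$. As $D$ is even, applying the fundamental theorem of calculus $D$ times gives, for smooth $f$,
\begin{equation}\label{eq:diff}
\E[\sigma f(\Lambda)]=2^{-D}\sum_{j=0}^D(-1)^j\binom Dj f\Bigl(1+\frac jD\Bigr)=(2D)^{-D}\,\E f^{(D)}(U).
\end{equation}

Define $\eta=\E[\sigma/(1+\Lambda)]$. Since $\E\sigma=0$, we have $\E[\sigma\Lambda/(1+\Lambda)]=-\eta$. Using \eqref{eq:diff}, $D!\geq(D/e)^D$, and $D\geq40$,
\[ \eta\geq(2D)^{-D}\frac{D!}{3^{D+1}}\geq\frac13(6e)^{-D}\geq e^{-3D}=e^{-120m}. \]

Next let $p_y(x)=e^{-mx}(mx)^y/y!$, with $p_y=0$ for $y<0$. Then $p_y'=m(p_{y-1}-p_y)$. Iterating gives $\sum_y|p_y^{(D)}(x)|\leq(2m)^D$ for all $x>0$. By \eqref{eq:diff},
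\[ \E\bigl|\E[\sigma\mid Y]\bigr|=\sum_y\bigl|\E[\sigma p_y(\Lambda)]\bigr|
\leq\Bigl(\frac{2m}{2D}\Bigr)^D=40^{-D}\leq\frac{e^{-3D}}4\leq\frac\eta4. \qedhere \]
\end{proof}

\section{Lower Bound with Counting Queries}\label{sec:count}

Fix $\alpha,\xi,\rho$ as in Theorem~\ref{thm:count}. For an integer $d>\max\{2,1/\rho\}$, put
\[ \zeta=\frac1{2d},\qquad\theta=\frac{d-2}{d-1},\qquad p=\frac{\rho-1/d}{d+1}. \]
As $d\to\infty$, the ratio $\rho\log(1/\theta)/p$ tends to $1$. Fix $d$ so large that $\alpha\rho\log(1/\theta)/p\leq\alpha+\xi/2$. All asymptotics below are for $k\to\infty$ with these constants fixed. Set
\[ L=2+\Bigl\lfloor\frac{\alpha\rho}{p}\log k\Bigr\rfloor,\qquad\beta_s=\frac{k}{\log k}\,\theta^s. \]
By the choice of $d$,
\begin{equation}\label{eq:beta}
\beta_{L-1}\geq\theta\,k^{1-\alpha-\xi/2}/\log k.
\end{equation}

Fix a convex $C^2$ function $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'=1$ on $[\zeta,\infty)$, and define
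\[ \Phi(x,y)=\psi(x-dy)+\tfrac\zeta2(x^2+y^2). \]
On $[0,1]^2$ we have $\Phi\geq0$ and $\nabla^2\Phi\succeq\zeta I$. Moreover,
\begin{equation}\label{eq:slopes}
\partial_x\Phi\leq1+\zeta,\qquad\partial_y\Phi\geq-d,\qquad\text{and}\qquad\partial_y\Phi\leq-d+\zeta\ \text{ whenever }x-dy\geq\zeta.
\end{equation}

The ground set $V$ consists of levels $0,1,\dots,L+1$, each with $k$ elements. The start is level $0$. For a set $S$, let $m_s$ count its elements of level $s$, and let $M_s=m_0+\dots+m_s$. Define
\[ \mu_0(S)=e^{-F(S)},\qquad F=\sum_{s=0}^{L-1}F_s,\qquad F_s=k\beta_s\,\Phi\Bigl(\frac{M_s}k,\frac{m_{s+1}}k\Bigr). \]
We also use these formulas for sets, and for count vectors, of total size less than $k$. We have $F\geq0$, with equality on level $L+1$. Thus $\max\mu_0=1$.

\begin{lemma}\label{lem:lc}
For large $k$, the density $\mu_0$ is log-concave.
\end{lemma}

For $0\leq t\leq L-1$, say that \emph{gate $t$ is closed} at a $(k-1)$-set $R$ if
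\[ M_t(R)-d\,(m_{t+1}(R)+1)\geq\zeta k. \]
A closed gate makes level $t+1$ far more likely than any higher level.

\begin{lemma}\label{lem:gate}
Suppose gate $t$ is closed at $R$. If $e'\notin R$ has level $t+1$ and $e\notin R$ has level $v\geq t+2$, then $\mu_0(R+e)\leq\exp(-\beta_t/d)\,\mu_0(R+e')$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:count} assuming Lemmas~\ref{lem:lc} and~\ref{lem:gate}]
Use the padding of $\mu_0$. There are at most $k\log k$ block queries, and $|V|=O(k\log k)$. By Lemma~\ref{lem:pad}, we may take the algorithm to be cautious at a loss of $o(1/k)$ in probability. Counting queries produce no new seen elements, so we only need to follow the block queries.

Call an answer $S$ to a block query $T$ \emph{bad} if there are $e\in S\setminus T$, of some level $v$, and $t\leq v-2$ such that gate $t$ is closed at $S-e$. Such an $S$ misses some $e'$ of level $t+1$, because that level has $k$ elements. The set $S-e+e'$ still contains $T$, and by Lemma~\ref{lem:gate} it is heavier by a factor of at least $\exp(\beta_{L-1}/d)$. Each set arises in this way from at most $k|V|$ sets $S$. So for every $T$,
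\[ \Pr[\text{the answer is bad}]\leq k|V|\exp(-\beta_{L-1}/d). \]
By \eqref{eq:beta}, with probability $1-o(1/k)$ no answer is bad. Assume this from now on.

We claim that whenever the highest level seen is $\tau$, at least $pk$ elements of each level $1,\dots,\tau-1$ have been seen. Initially $\tau=0$. Suppose the answer $S$ to a query $T$ raises the highest level from $\tau$ to $v$. Pick $e\in S$ of level $v$, and let $R=S-e\supseteq T$. Consider any $j$ with $\max\{\tau,1\}\leq j\leq v-1$. All of $T$ lies in levels at most $j$, so $M_j(R)\geq\rho k-1$. Since $S$ is not bad, gate $j-1$ is not closed at $R$. Substituting $M_{j-1}=M_j-m_j$ gives
\[ (d+1)\,m_j(R)>M_j(R)-\zeta k-d\geq(\rho-1/d)\,k \]
for large $k$. Thus $m_j(R)\geq pk$, which proves the claim.

Every seen element outside level $0$ costs at least one unit. Hence $(\tau-1)pk\leq\alpha\rho k\log k$, and so $\tau\leq L-1$ throughout. The output $S$ therefore has $M_{L-1}=k$ and $m_L=0$. By \eqref{eq:beta},
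\[ F(S)\geq k\beta_{L-1}\Phi(1,0)\geq\tfrac\zeta2k\beta_{L-1}\geq k^{2-\alpha-\xi} \]
for large $k$. This holds with probability $1-o(1/k)$ on average over labelings, so it holds with at least that probability for one labeling. Finally, the sets this light have total target probability at most $|V|^k\exp(-k^{2-\alpha-\xi})=o(1)$, since $\alpha+\xi<1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Adding an element of level at most $s$ increases the first argument of $\Phi$ in $F_s$ by $1/k$. Adding an element of level $s+1$ increases the second argument by $1/k$. Higher levels have no effect. So \eqref{eq:slopes} gives the following bounds on $F_s(R+e')-F_s(R+e)$.
\begin{itemize}
\item For $s<t$ and for $s\geq v$, it is zero.
\item For $s=t$, it is at most $(-d+\zeta)\beta_t$, since the gate is closed.
\item For $t<s<v-1$, it is at most $(1+\zeta)\beta_s$.
\item For $s=v-1$, it is at most $(1+\zeta+d)\beta_s$. If $v=L+1$ this term is absent, which only lowers the sum.
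\end{itemize}
Let $r=v-1-t\geq1$. Since $\sum_{j=1}^r\theta^j=(d-2)(1-\theta^r)$,
\begin{align*}
\frac{F(R+e')-F(R+e)}{\beta_t}
&\leq-d+\zeta+(1+\zeta)(d-2)(1-\theta^r)+d\theta^r\\
&=\zeta-(1-\theta^r)\bigl(2-\zeta(d-2)\bigr)\\
&\leq\frac1{2d}-\frac1d\cdot\frac32=-\frac1d. \qedhere
\end{align*}
\end{proof}

It remains to check log-concavity. We show that one minus the matrix of pair interactions is positive semidefinite, a condition of the kind used for continuum Glauber dynamics in \cite{KKO13}. This condition is not preserved by products in general. It is preserved here because the terms $F_s$ are nested.

\begin{proof}[Proof of Lemma~\ref{lem:lc}]
Fix $R\in\binom{V}{k-2}$ with count vector $m$. For levels $a,b$, define
\[ A^{(s)}_{ab}=\exp\bigl(-F_s(m+\one_a+\one_b)+F_s(m+\one_a)+F_s(m+\one_b)-F_s(m)\bigr), \]
and let $A_{ab}=\prod_sA^{(s)}_{ab}$.

We first show that the matrix $[1-A^{(s)}_{ab}]$ is positive semidefinite. It vanishes unless $a,b\leq s+1$. On those indices it is obtained from a symmetric $2\times2$ matrix by repeating a row and column, since all levels at most $s$ act identically. By uniform continuity of $\nabla^2\Phi$, the four second differences of $F_s$ form the matrix
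\[ \frac{\beta_s}{k}\Bigl(\nabla^2\Phi\Bigl(\frac{M_s}k,\frac{m_{s+1}}k\Bigr)+o(1)\Bigr), \]
uniformly in $R$ and $s$. As $\beta_s/k\leq1/\log k$, applying $z\mapsto1-e^{-z}$ to each entry gives a matrix of the same form. Since $\nabla^2\Phi\succeq\zeta I$, it is positive semidefinite for large $k$.

Now telescope:
\[ 1-A_{ab}=\sum_s\bigl(1-A^{(s)}_{ab}\bigr)\prod_{r>s}A^{(r)}_{ab}
=\sum_s\bigl(1-A^{(s)}_{ab}\bigr)\prod_{r>s}A^{(r)}_{00}. \]
The second equality holds because a nonzero summand has $a,b\leq s+1\leq r$, and $F_r$ does not distinguish such levels from level $0$. Hence $[1-A_{ab}]$ is a positive combination of positive semidefinite matrices.

Write $\ell(e)$ for the level of $e$, and define $h_e=\exp(F(R)/2-F(R+e))$ for $e\notin R$. For $e\neq f$ we have $H^R_{ef}=h_eh_fA_{\ell(e)\ell(f)}$. Therefore
\[ hh^{\mathsf T}-H^R=\bigl[h_eh_f(1-A_{\ell(e)\ell(f)})\bigr]_{e,f}+\operatorname{diag}\bigl(h_e^2A_{\ell(e)\ell(e)}\bigr)\succeq0. \]
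So $H^R$ has at most one positive eigenvalue, and Theorem~\ref{thm:hessian} applies.
\end{proof}

\end{document}
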